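# Truthful Resource Scheduling within a Factor 1.89 of the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the allocation, with payments, of time slots at several outlets to agents who each want one contiguous run of slots at one outlet, as in electric vehicle (EV) charging. For monotone valuations, Anandanarayanan, Nath and Misra gave randomized truthful mechanisms with approximation ratio $O(\sqrt{|S|})$ for multiple outlets, where $S$ is the set of slots, and ratio 2 for one outlet. We obtain ratio **1.89 for any number of outlets** and all explicitly listed nonnegative valuations. Our mechanism is *truthful in expectation* and *ex-post individually rational*. It runs in expected polynomial time, although the degree of the polynomial is very large. The ratio is below the integrality gap of the natural linear program. We reach it by rounding a lift-and-project relaxation whose feasible region does not depend on the reports.

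## KEYWORDS

Resource Scheduling, Mechanism Design, Job Interval Selection, Lift-and-Project

## 1 INTRODUCTION

An operator of charging stations must decide which vehicle uses which outlet, and when. A charging session cannot be interrupted, and only the driver knows what a given session is worth. Similar decisions arise whenever machines or service counters are booked for stretches of time. The operator wants a schedule of high total value, together with payments that make honest reporting optimal.

Anandanarayanan, Nath and Misra [1] formalized this problem and asked for better approximation ratios than their $O(\sqrt{|S|})$ and 2. Placing the timelines of the outlets end to end turns many outlets into one, so their single-outlet method already gives ratio 2 in general. The real benchmark is therefore 2. In this paper, we go below it while keeping the incentive guarantees of [1].

### 1.1 Related Work

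The first relevant strand is *weighted job interval selection*, which is our problem without incentives. It has several 2-approximation algorithms [5, 6, 8]. Spieksma [18] showed that it is APX-hard and that its natural linear program has integrality gap 2. To our knowledge, no ratio below 2 has been published for arbitrary weights.

The second strand restricts the weights. Chuzhoy, Ostrovsky and Rabani [12] obtained $e/(e-1)+\varepsilon$ for unit weights by sampling configurations independently in blocks of time. Beniaminy, Nutov and Ovadia [7] extended this to bounded profits. For unit weights and jobs given by time windows, the ratio has since fallen to $12/11+\varepsilon$ [2, 11, 15, 19]. These algorithms build their relaxations from the instance, and they do not address incentives.

The third strand is mechanism design. Lavi and Swamy [16], building on Carr and Vempala [9], turn a rounding algorithm for a report-independent relaxation into a mechanism that is truthful in expectation. Both [1] and this paper use their method. Chawla, Miller and Teng [10] study posted prices for intervals when the distributions of values are known.

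We take independent sampling in blocks from [12] and the factor-2 decomposition from [6]. We also use lift-and-project [3, 4, 17], the shifting technique [14], and the idea of resolving contention through Hall's condition [13].

### 1.2 Our Contributions

- For explicitly listed nonnegative valuations and any number of outlets, we give a 1.89-approximate mechanism that is truthful in expectation, is ex-post individually rational, and runs in expected polynomial time (Theorem 1).
- We show that a constant number of lift-and-project rounds reduces the integrality gap from 2 to below 1.89, with a randomized rounding algorithm (Theorem 2).

**Table 1: Mechanisms that are truthful in expectation and individually rational.**

| Source | # outlets | Relaxation | Guarantee |
|---|---|---|---|
| [1, Theorem 2] | multiple | natural | $O(\sqrt{\lvert S\rvert})$ |
| [1, Theorem 3] | single | natural | 2 |
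| [6] with [16] | multiple | natural | 2 |
| **Theorem 1** | multiple | lifted | **1.89** |

## 2 PRELIMINARIES

### 2.1 Model

Let $N$, $M$ and $S$ be the sets of agents, outlets and time slots. A *bundle* is a nonempty run of consecutive slots at one outlet. Agent $i$ reports a table of rational values $\theta_i(b)\ge0$, one for each bundle $b$. Receiving nothing has value 0, and utilities are quasi-linear. The valuations of [1] are also monotone under inclusion, a property we do not need.

We place the outlets' timelines end to end, which gives a line of $|M||S|$ *positions*. An *item* is a pair of an agent and a bundle, and we treat it as an interval of this line. There are $d=O(|N||M||S|^2)$ items. Two items *conflict* if they share an agent or a position. A *schedule* is a conflict-free set of items, which we identify with its indicator vector.

For a vector $x$ indexed by items, write $x(\mathcal A)=\sum_{I\in\mathcal A}x_I$. The *load* of an agent is the total $x$-value of its items. The load of a position is the total $x$-value of the items containing it.

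### 2.2 Design Desiderata

**Definition 1 (Truthfulness in expectation).** Whatever the others report, each agent maximizes its expected utility by reporting its true values. This is the dominant strategy incentive compatibility (DSIC) notion that [1] uses for randomized mechanisms.

**Definition 2 (Ex-post individual rationality, IR).** A truthful agent has nonnegative utility in every outcome.

**Definition 3 (Approximation).** A mechanism is $\alpha$-approximate if, on truthful reports, its expected welfare is at least $1/\alpha$ times the maximum welfare.

## 3 PROBLEM SETUP

Welfare maximization asks for a schedule $z$ maximizing $w\cdot z$, where $w_{(i,b)}=\theta_i(b)$. The natural relaxation is
$$P_0=\{x\ge0:\text{ every agent and every position has load at most }1\}.$$
We strengthen it by repeatedly branching on the occupant of a position:
$$P_k=\bigcap_{\text{positions }t}\operatorname{conv}\{y\in P_{k-1}: y_I\in\{0,1\}\text{ for all }I\ni t\}.$$
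These polytopes do not depend on the reports. Let $\mathrm{LP}(w)=\max_{x\in P_k}w\cdot x$.

**Lemma 1.** *For fixed $k\ge1$, the polytope $P_k\subseteq P_{k-1}$ contains every schedule and is down-closed. Linear functions can be maximized over it in polynomial time. Given $x\in P_k$ and a position $t$, we can in polynomial time **split $x$ at $t$**, that is, write $x$ as a convex combination of at most $d+1$ points of $P_{k-1}$ that are integral on the items containing $t$.*

We also need the following form of the coloring argument of [6].

**Lemma 2.** *Let $y\ge0$. If the maximum agent load plus the maximum position load is at most 1, then $y$ can be written in polynomial time as a convex combination of schedules.*

The proofs of the lemmas are in the supplementary material.

## 4 MONOTONE VALUATIONS

Our main result covers monotone valuations as a special case.

**Theorem 1.** *For explicitly listed nonnegative valuations and any number of outlets, Algorithm 1 is truthful in expectation, ex-post IR and 1.89-approximate. It runs in expected polynomial time.*

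It rests on the following rounding result.

**Theorem 2.** *There is a constant $k$ such that, given any rational $w\ge0$, Algorithm 3 returns a schedule of expected weight at least $0.5295\,\mathrm{LP}(w)$ in expected polynomial time.*

### 4.1 Mechanism for the multi-outlet scenario

We use the following published result.

**Lemma 3 ([9], [16, Section 3]).** *Let $x\in[0,1]^d$ be rational. Suppose an oracle returns, for every rational $w\ge0$, a schedule of weight at least $w\cdot x/\alpha$. Then $x/\alpha$ can be written exactly as a convex combination of schedules, in polynomial time and with polynomially many oracle calls.*

> **Algorithm 1: Mechanism**
> 1. Compute $\hat x\in P_k$ maximizing the reported welfare. Let $V_i=\sum_b\hat\theta_i(b)\hat x_{(i,b)}$.
> 2. Set $p_i=\max_{x\in P_k}\sum_{j\ne i}\sum_b\hat\theta_j(b)x_{(j,b)}-\sum_{j\ne i}V_j$.
> 3. Decompose $\hat x/1.89$ by Lemma 3, and sample a schedule from the decomposition.
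> 4. An agent $i$ who receives $b$ pays $p_i\hat\theta_i(b)/V_i$. It pays 0 if it receives nothing or if $V_i=0$.

*Proof of Theorem 1 from Theorem 2.* To answer an oracle query $w$, repeat Algorithm 3 until it returns weight at least $\mathrm{LP}(w)/1.89$. No schedule weighs more than $\mathrm{LP}(w)$, and $0.5295>1/1.89$. Each attempt therefore succeeds with probability at least a positive constant. The oracle is always correct, and Step 3 takes expected polynomial time.

Steps 1 and 2 form the VCG mechanism on the fixed range $P_k$. That mechanism is truthful and satisfies $0\le p_i\le V_i$. In Algorithm 1, each agent's expected true value and expected payment are exactly the VCG quantities divided by 1.89. This gives truthfulness in expectation. Ex-post IR follows from $p_i\le V_i$. The approximation ratio follows because $P_k$ contains every schedule. ∎

### 4.2 Bands and blocks

We now turn to Theorem 2. Fix the constants
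$$\varepsilon=10^{-5},\quad q=1/\varepsilon,\quad K=\varepsilon^{-3},\quad k=1+2K^q/\varepsilon^4,$$
$$\rho=1-2\varepsilon,\quad c=0.53,\quad v=0.66.$$
Let $x^*\in P_k$ attain $\mathrm{LP}=\mathrm{LP}(w)$, which we may assume is positive. Discard the items of weight 0.

**Bands.** Choose $j\in\{0,\dots,q-1\}$ uniformly. Discard the items with $\lfloor\log_K w_I\rfloor\equiv j\pmod q$. Put $\omega_\ell=K^{j+(\ell+1)q}$. Each remaining item belongs to a unique *band* $\ell$, defined by
$$K\omega_{\ell-1}\le w_I<\omega_\ell .$$
We use the polynomially many bands between the lowest and highest nonempty ones. A *job* is the set of one agent's items in one band.

**Blocks.** Let $\phi(t)$ be the sum of $w_Ix^*_I$ over the items starting at or before position $t$. Choose $\xi$ uniformly in $[0,\omega_{\rm top}/\varepsilon)$. A *block of band $\ell$* is a maximal run of positions on which $\lfloor\varepsilon(\phi(t)+\xi)/\omega_\ell\rfloor$ is constant.

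Since $\omega_\ell/\omega_{\ell-1}$ is an integer, each block of band $\ell$ above the lowest band is partitioned into blocks of band $\ell-1$. These are its *children*. Discard every item that is not contained in a block of its own band. Let $x$ equal $(1-\varepsilon)x^*$ on the remaining items and 0 elsewhere. Then $x\in P_k$.

The *items of* a block $B$ of band $\ell$ are the remaining items of bands at most $\ell$ contained in $B$. Those of band exactly $\ell$ are its *own* items.

**Lemma 4.** *We have $\mathbb E[w\cdot x]\ge(1-3\varepsilon)\mathrm{LP}$. For every block $B$ of band $\ell$, the sum of $w_Ix_I$ over the items of $B$ is at most $2\omega_\ell/\varepsilon$.*

From now on we condition on $j$ and $\xi$. An own item of $B$ *covers* a child $B'$ if it contains $B'$. Define the *room* of a block by $r(B)=1$ in the top band and
$$r(B')=r(B)-x(\text{own items of }B\text{ that cover }B').$$
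Thus $1-r(B)$ is the total value of certain higher-band items, all of which contain $B$. In particular, $r(B)\ge\varepsilon$.

The lifted relaxation lets us round the own items of a single block almost without loss.

**Lemma 5.** *Fix a block $B$, and put $y_I=x_I/r(B)$ on the items of $B$. Every agent has $y$-load at most 1. Moreover, we can efficiently sample a pair $(C_B,D_B)$, where $C_B$ is a schedule of own items of $B$ and $D_B$ is a schedule of its other items, such that:*

1. *$\rho y_I\le\Pr[I\in C_B]\le y_I$ for each own item $I$;*
2. *$\rho y_I/2\le\Pr[I\in D_B]\le y_I$ for each other item $I$;*
3. *no item of $D_B$ is contained in an item of $C_B$.*

### 4.3 Offers and acceptance

Suppose each item $I$ is accepted with probability at most $cx_I$. Then a block of room $r$ escapes the higher bands with probability at least $1-c(1-r)$. This bound suffices when $r$ is large. It tends to $1-c$ as $r\to0$, so on its own it cannot give $c>1/2$.

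Lemma 5 shows, however, that an agent has $x$-value at most $r$ in such a block. An agent whose value lies in blocks of little room must be spread over many of them. We exploit this by making independent offers in those blocks. The sample $D_B$ handles the case where a single band reduces the room abruptly.

Call $B$ *shallow* if $r(B)\ge3/8$, and *deep* otherwise. A child $B'$ of $B$ is *terminal* in either of two cases:

- $B$ is shallow and $r(B')<1/5$;
- $B$ is deep and $r(B')<r(B)/2$.

In a *run*, every block independently draws its pair $(C_B,D_B)$ and a coin. The coin is *on* with probability $0.76$ for a shallow block and $v$ for a deep block. We then open all blocks of the top band.

> **Algorithm 2: Open($B$)**
> - If the coin is off, open all children of $B$.
> - If the coin is on, *offer* the items of $C_B$, and offer the items of $D_B$ that lie in terminal children. Open every nonterminal child, except that a deep $B$ does not open children covered by $C_B$.

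Every shallow block is opened in every run, and so is every nonterminal child of a shallow block.

> **Algorithm 3: Rounding**
> 1. Compute $x$ and the blocks. Make $Q=d^5/\varepsilon^3$ independent runs.
> 2. Give each item the quota $n_I=\max\{0,\lfloor Q(c\rho x_I-\varepsilon/d)\rfloor\}$.
> 3. Process the bands from highest to lowest. In a given run, a block is *blocked* if it, or one of its ancestors, is covered by an accepted own item of its parent. An item is *available* if it is offered and the block that owns it is not blocked. For each job of the current band, deterministically compute a maximum assignment of runs to available items. Each run receives at most one item of the job, and item $I$ is used at most $n_I$ times. The assigned items are *accepted* in their runs.
> 4. Choose a run uniformly. Return its accepted items that conflict with no accepted item of a higher band.

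Overlaps between offers are limited.

**Lemma 6.** *In a run, let $A$ be an offered own item of $B$, and let $I\ne A$ be an offered item of $B$ that overlaps $A$. Then $B$ was opened with its coin on, $A\in C_B$, and $I$ has a lower band. Either $I$ was offered from $D_B$ and $I\not\subseteq A$, or $I$ was offered as a result of opening a child of $B$.*

In particular, offered items of one band are disjoint, so Algorithm 3 returns a schedule.

To show that the quotas can be filled, fix a subset $\mathcal A$ of a job of band $\ell$. For a block $B$ of band at least $\ell$, put
$$m(B)=\rho\,x(\{I\in\mathcal A:I\subseteq B\})/r(B).$$
Lemma 5 gives $m(B)\le1$.

**Lemma 7.** *If $B$ is deep, opening $B$ yields no offer from $\mathcal A$ with probability at most $e^{-v\,m(B)}$.*

We partition $\mathcal A$ into nonempty *sources*, each with a *root* block. There are three types.

- **Type I.** The root is a shallow block of band $\ell$. The source consists of the items of $\mathcal A$ in it.
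- **Type II.** The root is a deep, nonterminal child of a shallow block. The source consists of the items of $\mathcal A$ in the root.
- **Type III.** The root is a shallow block of band above $\ell$. The source consists of the items of $\mathcal A$ in its terminal children.

Following the chain of blocks above an item shows that it lies in exactly one source. The offers of different sources depend on the draws of disjoint sets of blocks, so they are independent.

List the type I sources first, by nonincreasing room of the root. List the others after them, by nondecreasing band of the root. Let $\pi_j$ be the probability that source $j$ is the first in this list to have an offered item. If its root has room $r_j$, put $R_j=1-c(1-r_j)$.

**Lemma 8.** $\sum_jR_j\pi_j\ge c\rho\,x(\mathcal A)$.

The order of the list matters. Whether a source is first depends only on bands up to that of its root. Whether the root is blocked depends only on higher bands. This independence yields Hall's condition, even though the acceptance decisions may be highly correlated.

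**Lemma 9.** *With probability at least $1-\varepsilon$, every item $I$ is accepted in exactly $n_I$ runs.*

**Lemma 10.** *The accepted items dropped in Step 4 have expected weight at most $8\varepsilon\,w\cdot x$.*

*Proof of Theorem 2.* A single item is a schedule, so $w_I\le\mathrm{LP}$ for all $I$. When the quotas are filled, the average accepted weight per run is therefore at least $c\rho\,w\cdot x-2\varepsilon\,\mathrm{LP}$. By Lemmas 4, 9 and 10, the output has expected weight at least
$$\big[(1-\varepsilon)(1-3\varepsilon)c\rho-10\varepsilon\big]\mathrm{LP}\ge(c-14\varepsilon)\mathrm{LP}\ge0.5295\,\mathrm{LP}.$$
The shift $\xi$ can be restricted to the multiples of a common rational unit without changing the distribution of the blocks. All random choices then have rational probabilities of polynomial bit length, and every step takes expected polynomial time. ∎

## 5 DICHOTOMOUS VALUATIONS AND INTERVAL SELECTION

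The dichotomous valuations of [1] are nonnegative, and their tables can be written down in time polynomial in $|N|$, $|M|$ and $|S|$. Theorem 1 therefore applies to them as well.

An instance of weighted job interval selection with explicitly listed intervals is also a special case. Cut time at the interval endpoints, and give weight 0 to unlisted items. Theorem 2 then gives a randomized 1.89-approximation for that problem.

## 6 CONCLUSION

We obtained a 1.89-approximate mechanism for any number of outlets that is truthful in expectation and ex-post IR. The constant $k$ is far too large for practical use, and we do not claim that 1.89 is optimal. It remains to determine the best polynomial-time ratio, and to decide whether a deterministic truthful mechanism can achieve a constant ratio in polynomial time.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

The containments follow by induction on $k$. Setting a coordinate to 0 preserves membership in $P_{k-1}$ by induction, and it preserves integrality. It therefore preserves membership in $P_k$. By convexity, $P_k$ is down-closed.

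For each $t$, the set inside the convex hull is a union of at most $d+1$ faces of $P_{k-1}$. Either a specified item containing $t$ has value 1, or all such items have value 0. By Balas's theorem [3], the convex hull of $s$ polytopes with extended formulations of size at most $\sigma$ has an explicit one of size $O(s(\sigma+d))$. Its variables encode the convex combination. Thus $P_k$ has a formulation of size $d^{O(k)}$, and both optimization and splitting are linear programs of that size. ∎

### A.2 Proof of Lemma 2

Process the items by increasing first position. An earlier item that conflicts with $I$ either shares its agent or contains its first position. These items have total value at most $1-y_I$.

Give $I$ the leftmost subset of $[0,1)$ of measure $y_I$ that avoids the subsets given to those items. This adds at most one breakpoint. The items whose subsets contain a uniform point of $[0,1)$ form a random schedule with marginals $y$. ∎

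### A.3 Proof of Lemma 4

The choice of $j$ discards each item with probability $\varepsilon$.

Put $\delta_t=\phi(t)-\phi(t-1)$, with $\phi(0)=0$, and $\delta(I)=\sum_{t\in I}\delta_t$. An item $I$ of band $\ell$ crosses a block boundary of its band with probability at most $\varepsilon\delta(I)/\omega_\ell\le\varepsilon\delta(I)/w_I$. The expected loss is therefore at most
$$\varepsilon\sum_Ix^*_I\delta(I)\le\varepsilon\sum_t\delta_t\le\varepsilon\,\mathrm{LP},$$
because position loads are at most 1. Scaling by $1-\varepsilon$ loses at most another $\varepsilon\,\mathrm{LP}$.

The items of $B$ that start at its first position contribute at most $\omega_\ell$. The others contribute at most the increase of $\phi$ across $B$, which is at most $\omega_\ell/\varepsilon$. ∎

### A.4 Proof of Lemma 5

**Conditioning.** Split $x$ at a position of $B$. Consider the points in which one of the items counted in $1-r(B)$ has value 1. Their coefficients sum to $1-r(B)$, and they vanish on all items of $B$. The average of the other points thus agrees with $y$ on the items of $B$. Extending $y$ by zeros and using down-closure gives $y\in P_{k-1}$. This proves the load bound.

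By Lemma 4, the own items have total $y$-value at most $2K^q/\varepsilon^2$.

**Splitting.** Call a vector $z$ *settled* if, at every position, the own items with $0<z_I<1$ have total value at most $\varepsilon$. Starting from $y$, split each unsettled vector at a violating position, to a depth of at most $k-1$. This writes $y=\sum_z\lambda_zz$ with polynomially many leaves $z\in P_0$.

Follow a random branch of this tree. Integral coordinates never change, and each split raises a new own item to 1 with probability more than $\varepsilon$. The expected number of own items equal to 1 at the leaf is at most $2K^q/\varepsilon^2$. So the expected number of splits is at most $2K^q/\varepsilon^3$.

An unsettled leaf requires $k-1$ splits. By Markov's inequality, the unsettled leaves have total coefficient at most $\varepsilon$.

**Sampling.** Choose each settled leaf with probability $\lambda_z/(1+\varepsilon)$ and each unsettled leaf with probability $2\lambda_z/(1+\varepsilon)$. With the remaining probability, return two empty sets.

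- *At an unsettled leaf*, sample a schedule with marginals $z/2$ by Lemma 2. Divide it into $C_B$ and $D_B$.
- *At a settled leaf*, put all own items of value 1 into $C_B$. They conflict with nothing else in the support. Add a schedule of the fractional own items with marginals $z_I/(1+\varepsilon)$, which Lemma 2 provides. Independently sample a schedule of the non-own items with marginals $z_I/2$. Delete those contained in an item of $C_B$, and call the result $D_B$. Each sampled item is deleted with probability at most $\varepsilon$.

Property 3 holds by construction, and all marginals are at most $y_I$. An own item has marginal at least $y_I/(1+\varepsilon)^2\ge\rho y_I$. Any other item has marginal at least $(1-\varepsilon)y_I/(2(1+\varepsilon))\ge\rho y_I/2$. ∎

### A.5 Proof of Lemma 6

If $B$ is not opened, all its offered items come from the schedule $D$ of its lowest opened ancestor. They are then disjoint, so $B$ must have been opened.

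A block offers items from $D$ only inside children that it does not open. Hence no ancestor of $B$ offers items of $B$. It follows that the coin of $B$ is on and $A\in C_B$. Since $C_B$ is a schedule, $I$ is not an own item. The last assertion follows from Algorithm 2 and Lemma 5(3). ∎

### A.6 Proof of Lemma 7

A schedule contains at most one item of $\mathcal A$. The probability that it meets $\mathcal A$ is therefore the sum of the marginals.

We induct on the band of $B$. In band $\ell$, the failure probability is at most $1-v\,m(B)\le e^{-v\,m(B)}$.

**The recurrence.** For a higher band, write $m(B)=l+h$, where $l$ comes from nonterminal children and $h$ from terminal children. Put
$$T=v\sum_{B'\text{ nonterminal}}m(B')=\kappa vl.$$
Here $1\le\kappa\le2$, and we take $\kappa=1$ if $l=0$. The terminal children satisfy $\sum m(B')\ge2h$. With the coin off, induction bounds the failure probability by $e^{-T-2vh}$.

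With the coin on, let $U=v\sum m(B')$, summed over the opened children. A nonterminal child is uncovered with probability at least $r(B')/r(B)$. So $0\le U\le T$ and $\mathbb EU\ge vl$. Convexity gives
$$\mathbb Ee^{-U}\le1-(1-e^{-T})/\kappa.$$
The sample $D_B$ supplies an offer from $\mathcal A$ with probability at least $h/2$, and $e^{-U}\ge e^{-T}$ always. The failure probability with the coin on is thus at most $\mathbb Ee^{-U}-he^{-T}/2$.

Altogether, the failure probability is at most
$$F(l,h)=v(1-1/\kappa)+e^{-\kappa vl}\big[(1-v)e^{-2vh}+v/\kappa-vh/2\big].$$

**The inequality.** We show that $F(l,h)\le e^{-v(l+h)}$ whenever $l+h\le1$. The bracket is nonnegative, so $e^{vl}F$ is convex in $l$ for fixed $h$ and $\kappa$. It suffices to check $l=0$ and $l=1-h$. Define
$$g_\kappa(h)=(1-v)e^{-(2-\kappa)vh}+\frac v\kappa\Big(1-\frac{\kappa h}2\Big)e^{\kappa vh}.$$
Then
$$F(0,h)=e^{-vh}g_1(h),\qquad F(1-h,h)=v(1-1/\kappa)+e^{-\kappa v}g_\kappa(h).$$

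For $0<\mu\le1$, consider the series
$$(1-t/2)e^{\mu t}=\sum_{n\ge0}\frac{\mu^{n-1}(\mu-n/2)}{n!}\,t^n.\tag{1}$$
Its coefficients are nonpositive for $n\ge2$. Truncate (1) after its quadratic term, and use $e^{-t}\le1-t+t^2/2$ for $t\ge0$. With $u=\kappa-1\in[0,1]$, this gives
$$g_\kappa(h)\le1-v+v/\kappa+(0.34u-0.18)\,vh-0.17u(3-u)(vh)^2.$$
At $u=0$ we get $g_1\le1$, which settles $l=0$.

For general $u$, use $0.34u-0.18\le0.16u$ and maximize the quadratic in $vh$:
$$\kappa g_\kappa(h)\le1+0.34u+\frac{0.0256\,u(1+u)}{0.68(3-u)}\le1+0.38u.$$
The desired inequality $F(1-h,h)\le e^{-v}$ is equivalent to $\kappa g_\kappa(h)\le e^{vu}(1+u-ve^vu)$. We have $ve^v<1.277$. Expanding $e^{vu}$ to third order gives
$$e^{vu}(1-0.277u)\ge1+0.383u+0.034u^2-0.013u^3-0.014u^4\ge1+0.38u.$$
This completes the induction. ∎

### A.7 Proof of Lemma 8

The *mass* of a source is $\rho$ times its total $x$-value. The masses sum to $\rho x(\mathcal A)\le1$.

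**Step 1: offer probabilities.** Consider a source of mass $X$ whose root has room $r$. We claim that it makes an offer with probability at least $1-e^{-\mu X/r}$, with $\mu$ as follows.

| Type | Range of $r$ | $\mu$ |
|---|---|---|
| I | $[3/8,\,1]$ | $0.76$ |
| II | $[1/5,\,3/8)$ | $0.66$ |
| III | $[3/8,\,1]$ | $\min\{0.43+0.64r,\ 0.66+0.27r\}$ |

Type I follows from Lemma 5(1), and type II from Lemma 7.

For type III, put $m=X/r\le1$. Terminal children are deep and have room below $1/5$. By Lemmas 7 and 5(2), the failure probability is at most $0.24e^{-3.3rm}+0.76(1-m/2)$. It therefore suffices to show
$$0.24e^{(\mu-3.3r)m}+0.76(1-m/2)e^{\mu m}\le1\qquad(0\le m\le1).\tag{2}$$
The left side is convex in $(r,\mu)$ and increasing in $\mu$. The claimed $\mu$ lies on or below the piecewise linear interpolation of the three pairs in the next table. So we need only check those pairs.

Let $\Delta(m)$ be 1 minus the left side of (2), divided by $m$ and extended continuously to 0. Then
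$$\Delta(m)=0.24\int_0^{3.3r-\mu}e^{-tm}\,dt-0.76\,\frac{(1-m/2)e^{\mu m}-1}{m}.$$
By (1), $\Delta$ is convex. Direct evaluation gives the following values, to four decimal places.

| $(r,\mu)$ | $m_0$ | $\Delta(m_0)$ | $\Delta'(m_0)$ |
|---|---|---|---|
| $(3/8,\ 0.67)$ | $0$ | $0.0070$ | $0.0454$ |
| $(5/8,\ 0.83)$ | $0.5$ | $0.0144$ | $0.0086$ |
| $(1,\ 0.93)$ | $0.8$ | $0.0055$ | $-0.0160$ |

In each case the tangent at $m_0$ exceeds $0.002$ throughout $[0,1]$. This proves (2).

**Step 2: a differential inequality.** Start from $W=0$ and traverse the list of sources backwards. At source $j$, with offer probability $p_j$, replace $W$ by $W+p_j(R_j-W)$. The final value is $\sum_jR_j\pi_j$.

Every $R_j=0.47+0.53r_j$ exceeds $c$. So if $W$ ever reaches $c$, it stays at least $c$, and the lemma follows.

Otherwise, each update is increasing in both $W$ and $p_j$. By Step 1, $W$ then dominates the solution of a differential equation in the traversed mass $X$. While a source with parameters $(r,\mu)$ is traversed, this solution has *speed*
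$$\frac{dW}{dX}=\mu\Big(0.53+\frac{0.47-W}{r}\Big).$$
We now use $W$ for this solution, which stays below $c$. It remains to show that $W\ge cX$ at the end.

**Step 3: types II and III.** Put
$$\gamma(W)=\min\{0.92(1-W),\ 1.76(0.66875-W),\ 3.3(0.576-W)\}.$$
Its breakpoints are $W^*=257/840$ and $0.47$. We claim that sources of types II and III have speed at least $\gamma(W)$ on $[0,c]$.

For type II, the speed is affine in $1/r$. Its values at $r=3/8$ and $r=1/5$ are the last two terms of $\gamma$, which proves the claim.

For type III, we have $\gamma(W^*)<0.6386$ and $0.47-W^*>0.164$. The claim at $W^*$ thus follows from $\mu(0.53r+0.164)-0.6386r\ge0$. For the two linear pieces of $\mu$, the left side equals
$$0.3392r^2-0.30574r+0.07052\quad\text{and}\quad0.1431r^2-0.24452r+0.10824.$$
Both quadratics have negative discriminant, so they are positive.

The remaining values of $W$ follow from this:

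- For $W\le W^*$, the ratio of the speed to $1-W$ is nonincreasing in $W$.
- For $W\ge0.47$, the speed is at least the last term of $\gamma$, since $\mu\ge0.66$ and $r\ge1/5$.
- On $[W^*,0.47]$, both the speed and $\gamma$ are affine.

Define $\tau(W)=\int_0^W du/\gamma(u)$. This function is convex, and
$$\tau(c)=\frac{\ln\frac1{1-W^*}}{0.92}+\frac{\ln\frac{0.66875-W^*}{0.19875}}{1.76}+\frac{\ln\frac{0.106}{0.046}}{3.3}<0.397+0.342+0.253<1.$$
Hence $\tau(W)\le W/c$ on $[0,c]$.

**Step 4: type I.** These sources are traversed last, in nondecreasing order of $r$. Let $W_0$ be the value of $W$ when they begin. Their speed is
$$\beta_r(W)=0.76\big(0.53+(0.47-W)/r\big).$$
It decreases in $r$ when $W<0.47$ and increases in $r$ when $W>0.47$.

Let $r^*$ be the room of the source during which $W$ reaches $0.47$. Take $r^*=3/8$ if $W_0\ge0.47$, and $r^*=1$ if $W$ never reaches $0.47$. The speed is then at least $\beta_{r^*}(W)$ throughout this phase. Consequently, the total mass is at most $\Theta(W)$ at the final value $W$, where
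$$\Theta(W)=\tau(W_0)+\int_{W_0}^W\frac{du}{\beta_{r^*}(u)}.$$

We claim that $\Theta(c)\le1$. This quantity is convex in $1/r^*$, so it suffices to check the two extreme values.

- For $r^*=3/8$, we have $\beta_{r^*}\ge\gamma$, so $\Theta(c)\le\tau(c)<1$.
- For $r^*=1$, the derivative of $\Theta(c)$ with respect to $W_0$ is $1/\gamma(W_0)-1/(0.76(1-W_0))$. Since $\gamma(W)/(1-W)$ is nonincreasing, this derivative can change sign only from negative to positive. The maximum is therefore at $W_0=0$ or $W_0=c$. The corresponding values are $\ln(1/0.47)/0.76<0.994$ and $\tau(c)<1$.

Finally, $\Theta$ is convex on $[W_0,c]$, with $\Theta(W_0)\le W_0/c$ and $\Theta(c)\le1$. So $\Theta(W)\le W/c$ on this interval. Hence $\rho x(\mathcal A)\le W/c$, as required. ∎

### A.8 Proof of Lemma 9

**Availability.** We first show that an offered item $I$ of a source is available whenever the root is unblocked. This is immediate for type I.

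For the other types, suppose $I$ is not available. Then an accepted own item $A$ of some block $B$, at or below the root, covers the child of $B$ containing $I$. Either $B$ is deep, or $B$ is a type III root and this child is terminal. In both cases, $B$ does not open this child when its coin is on and $A\in C_B$. Since $I\subseteq A$, this contradicts Lemma 6.

**Counting runs.** The quotas ensure that a block $B$ is blocked in at most $cQ(1-r(B))$ runs. So the root of source $j$ is always unblocked in at least $R_jQ$ runs.

Fix $\mathcal A$ and $j$. Condition on the draws, in all runs, of all blocks in bands above that of the root. These draws determine every acceptance in those bands, and hence the runs in which the root is unblocked.

The event that source $j$ is the first to make an offer depends on none of these draws, by the order of the list. It therefore still occurs independently in each run, with probability $\pi_j$.

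By Hoeffding's inequality, at least $(R_j\pi_j-\varepsilon/d^2)Q$ runs have source $j$ first and its root unblocked, except with probability at most
$$e^{-2Q\varepsilon^2/d^4}=e^{-2d/\varepsilon}.$$
There are at most $d2^d$ pairs $(\mathcal A,j)$. With probability at least $1-\varepsilon$, all these bounds hold simultaneously.

**Hall's condition.** For fixed $\mathcal A$, the runs counted for different sources are distinct. By Lemma 8, at least $Q(c\rho x(\mathcal A)-\varepsilon/d)$ runs have an available item of $\mathcal A$.

If $\mathcal A$ is nonempty and all its items have positive quota, this number is at least $\sum_{I\in\mathcal A}n_I$. By Hall's theorem, the maximum assignment of every job fills all its quotas. ∎

### A.9 Proof of Lemma 10

Opening a block causes any given item $I$ of that block to be offered with probability at most $x_I/\varepsilon$. This follows by induction on the band. In each outcome of the coin, $I$ can be offered in only one way. Either it comes from the block's own sample, where Lemma 5 and $r\ge\varepsilon$ apply, or it comes from opening the child that contains it.

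By Lemma 4, opening a block of band $\ell-1$ therefore offers expected weight at most $2\omega_{\ell-1}/\varepsilon^2$.

Let $A$ be an own item of a block $B$ of band $\ell$, accepted in the chosen run. By Lemma 6, the lower-band accepted items that conflict with $A$ are of three kinds.

1. **Items of the same agent.** There is at most one in each band, so their total weight is at most $2\omega_{\ell-1}$.
2. **Overlapping items from $D_B$.** Each contains the first or last position of $A$. There are at most two, of total weight at most $2\omega_{\ell-1}$.
3. **Overlapping items offered by opening a child of $B$.** Children covered by $A$ are blocked, so only the children containing the ends of $A$ matter. There are at most two. The draws in these children and their descendants are independent of the acceptance of $A$. These items thus have conditional expected weight at most $4\omega_{\ell-1}/\varepsilon^2$.

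The expected loss charged to $A$, given its acceptance, is at most $8\omega_{\ell-1}/\varepsilon^2\le8\varepsilon w_A$. Item $A$ is accepted in the chosen run with probability at most $n_A/Q\le x_A$. Summing over $A$ proves the lemma. ∎
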